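\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks, citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\Mt}{\widetilde M}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle #1, #2\right\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\inj}{inj}
\providecommand{\keywords}[1]{{\small\noindent\textbf{Keywords:} #1}}

\title{Zero Riemannian covariance and independence\\ on compact analytic surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
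\maketitle

\begin{abstract}
The Riemannian covariance of two manifold-valued random variables is computed from their logarithms, and it changes with the base point.
We ask whether this variation reveals every kind of dependence when each variable is given its own base point.
Let $M$ be any compact connected real-analytic surface that is not flat.
We prove that every point outside a closed null set is the centre of a small ball with the following property: two random variables supported in such balls are independent if and only if their cross-covariance vanishes at all pairs of base points in these balls.
A single random pair of base points then detects any given dependence almost surely.
On a flat surface the property fails in every ball.
If the curvature is everywhere negative, or is a positive constant, it holds for all compact supports that avoid the cut loci of the base points.
The proof continues the Fr\'echet function analytically around a caustic.
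Where there are no conjugate points, we create a caustic by interpolating between the iterates of a hyperbolic closed geodesic.
\end{abstract}

\keywords{Geometric statistics, Riemannian covariance, Independence, Fr\'echet function, Conjugate points, Birkhoff normal form.}

\section{Introduction}

In a Euclidean space, uncorrelated random vectors need not be independent.
This is why measures such as the distance covariance and the ball covariance (\cite{pan2020}) are used alongside the classical one.
On manifolds the distance covariance has its own limitation.
It characterises independence on spaces of strong negative type (\cite{lyons2013}), and a compact surface that is not simply connected is not even of negative type (\cite{hjorth2002}).

A different approach starts from the tangent space covariance of \cite{pennec2006}.
\cite{abuqrais2024} define the Riemannian cross-covariance $\Sigma_p(X,Y)$ as the cross-covariance matrix of $\log_pX$ and $\log_pY$, and the Riemannian covariance as its trace.
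They leave open how these quantities depend on $p$, how $p$ should be chosen, and what their variation says about the dependence between $X$ and $Y$.
\cite{shao2022} take the logarithm of each variable at its own Fr\'echet mean.
\cite{soto2026} show that the Riemannian covariance does depend on $p$ under curvature, and they remove this dependence by parallel transport between the two means.
All of these constructions are built from values of one field,
\begin{equation*}
\Sigma_{p,q}(X,Y)=\Cov(\log_pX,\log_qY).
\end{equation*}
On a Euclidean space the field is constant. On a curved space it may contain much more, and the strongest possibility is that it vanishes only under independence.

That possibility is an injectivity problem for the Fr\'echet function $p\mapsto E[d^2(p,X)]$.
The closest earlier work is by \cite{balov2008}, who studied the recovery of a discrete distribution from its covariance field.
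He hypothesised that matrices of squared distances have full rank whenever the curvature is non-zero, and supported this by experiments on spheres and the hyperbolic plane.
The difficulty is that $d^2(p,x)$ is smooth wherever the logarithm is defined.
Unlike the distance itself, it has no singularity from which a measure could be read off, and a general surface has no symmetry to replace one.

In this work we treat every compact real-analytic surface, with no genericity or symmetry assumption on the metric.
Theorem \ref{thm:local} states that, unless the surface is flat, vanishing of $\Sigma_{p,q}$ characterises independence for variables supported in sufficiently small balls centred outside a closed null set.
Theorem \ref{thm:global} removes both the null set and the restriction on size when the curvature is negative or a positive constant; the supports need only be compact and avoid the cut loci of the base points.
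In these settings the base points can be chosen at random (Corollary \ref{cor:random}).

The proofs look for singularities outside the region where the logarithm is defined.
If a Fr\'echet function is constant, then so are its analytic continuations along geodesics that no longer minimise.
At a caustic these continuations have a square-root branch point, and we show that the branching determines the measure.
Many surfaces have no caustics at all.
For these we send the base point to infinity along a closed geodesic, one period at a time, and prove that the number of periods can be replaced by a real number.
A fractional period acts on unit tangent vectors.
Either it comes from an isometry, which forces constant curvature, or it creates a caustic.

Section \ref{sec:background} collects the geometric background and the results that we quote.
Section \ref{sec:main} states the main theorems and their statistical consequences.
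Section \ref{sec:caustics} deals with caustics, and Section \ref{sec:closed} deals with closed geodesics and completes the proofs.
Section \ref{sec:conclusions} lists what remains open.
Four auxiliary proofs are given in the appendix.

\section{An overview of geodesic flows on surfaces}\label{sec:background}

\subsection{Conjugate points and poles}

Throughout, $M$ is a compact connected surface without boundary, with a real-analytic Riemannian metric, and $\Mt$ is its universal cover.
We write $\pi\colon S\Mt\to\Mt$ for the unit tangent bundle, $S_x$ for the fibre over $x$, and $g_\tau$ for the geodesic flow.
The angle along a fibre is $\theta$, and $\omega^\perp$ is the unit vector $\omega$ rotated by a right angle.
The Liouville form $\alpha_\omega=\inprod{\omega}{d\pi(\cdot)}$ is preserved by the flow, equals $1$ on its generator, and vanishes on the fibres.

Let $\chi$ be an analytic diffeomorphism between open subsets of $S\Mt$ with $\chi^*\alpha=\alpha$. Put
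\begin{equation}\label{eq:exp}
x=\pi(\omega),\qquad w=g_\tau\chi(\omega),\qquad q=\pi(w).
\end{equation}
When $\chi$ is the identity, $q=\exp_x(\tau\omega)$.
Pulling back $\alpha$ by $(\omega,\tau)\mapsto w$ gives the first variation formula
\begin{equation}\label{eq:firstvar}
d\tau=\inprod{w}{dq}-\inprod{\omega}{dx}.
\end{equation}
Hence, for fixed $x$, we have $\partial_\tau q=w$ and $\partial_\theta q=J(\omega,\tau)\,w^\perp$, where $J(\omega,\cdot)$ is a non-zero solution of the scalar Jacobi equation.
Its zeros are simple, so the set $\{J=0\}$ is locally an analytic graph $\tau=\rho(\omega)$.

When $\chi$ is the identity, $\rho(\omega)$ denotes the first positive zero, which is the first conjugate time.
It is analytic on the open set where it is finite.
A point $x\in\Mt$ is a \emph{pole} if $\rho=\infty$ on $S_x$.
In that case $\exp_x$ is a diffeomorphism onto $\Mt$, and every geodesic ray from $x$ minimises.
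A complete geodesic of $\Mt$ is \emph{minimal} if it minimises between any two of its points.

\subsection{Results quoted from geometry and dynamics}

We use the following known results.

\begin{enumerate}
\item[(F1)] A compact surface on which the first conjugate time is a finite constant has constant curvature (\cite{green1963}).

\item[(F2)] If $M$ is a torus, a minimal geodesic never crosses one of its translates by the deck group (\cite{hedlund1932}; \cite{bangert1988}).
A torus that is foliated by closed geodesics in every non-trivial free homotopy class is flat (\cite{innami1986}; \cite{bangert1994}).

\item[(F3)] Let $M$ be orientable of genus at least two, and identify $\Mt$ with the Poincar\'e disc.
Minimising segments and rays lie within a uniformly bounded distance of hyperbolic ones, so every minimising ray has an end on the boundary circle.
A minimal geodesic whose forward end is fixed by a non-trivial deck transformation is forward asymptotic to a lift of a closed geodesic (\cite{morse1924}).

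\item[(F4)] On such a surface, the geodesic flow restricted to the minimal geodesics has positive topological entropy (\cite{katokhasselblatt1995}, Section 9.6).
For every ergodic measure of positive entropy there is a hyperbolic closed orbit whose weak unstable manifold meets the weak stable manifold of almost every point (\cite{katok1980}; for three-dimensional flows see \cite{limasarig2019} and \cite{buzzi2023}).

\item[(F5)] Near a hyperbolic fixed point with positive multipliers, an analytic area-preserving map of a surface takes the form
\begin{equation*}
(u,v)\mapsto\left(ue^{-\Lambda(uv)},\,ve^{\Lambda(uv)}\right),\qquad \Lambda(I)=\Lambda_0+\Lambda_1I+\cdots,\quad\Lambda_0>0,
\end{equation*}
in suitable analytic coordinates with area form $du\wedge dv$ (\cite{moser1956}).
The number $\Lambda_1$ is the first Birkhoff invariant.

\item[(F6)] If a compact orientable surface has negative, non-constant curvature, then the Poincar\'e map of some closed geodesic has $\Lambda_1\neq0$.
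Indeed, up to non-zero factors these numbers are the periods of the Anosov cocycle.
If they all vanish, the weak stable and unstable foliations are smooth (\cite{hurderkatok1990}), and then the curvature is constant (\cite{ghys1987}).

\item[(F7)] On a simply connected analytic Riemannian manifold, a Killing field defined on a connected open set extends to the whole manifold (\cite{nomizu1960}).

\item[(F8)] On a complete simply connected surface of negative curvature, a smooth compactly supported one-form with zero integral along every geodesic is exact (\cite{anikonov1997}; see also \cite{paternain2023}).
\end{enumerate}

\section{Riemannian covariance at two base points}\label{sec:main}

\subsection{Definition of determining pairs}

We call $(K,\mathcal U)$ an \emph{admissible pair} if $K\subset M$ is compact, $\mathcal U\subset M$ is non-empty, connected and open, and $K$ misses the cut locus of every $p\in\mathcal U$.
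For a finite signed measure $\mu$ on $K$, the Fr\'echet function $\mathcal F_\mu(p)=\int d^2(p,x)\,d\mu(x)$ is then analytic on $\mathcal U$, and
\begin{equation}\label{eq:grad}
\operatorname{grad}\mathcal F_\mu(p)=-2\int\log_px\,d\mu(x).
\end{equation}

\begin{definition}
An admissible pair $(K,\mathcal U)$ is \emph{determining} if the only signed measure $\mu$ on $K$ of total mass zero for which $\mathcal F_\mu$ is constant on $\mathcal U$ is $\mu=0$.
An open geodesic ball $\mathcal B$ of radius less than $\inj(M)/2$ is determining if $(\overline{\mathcal B},\mathcal B)$ is.
\end{definition}

By analyticity, the property is unchanged when $\mathcal U$ is replaced by a non-empty connected open subset.

Let $(K,\mathcal U)$ and $(K',\mathcal U')$ be admissible, and let $X$ and $Y$ take values in $K$ and $K'$.
For $p\in\mathcal U$ and $q\in\mathcal U'$ set
\begin{equation*}
\Sigma_{p,q}(X,Y)=E\left[\log_pX\otimes\log_qY\right]-E\left[\log_pX\right]\otimes E\left[\log_qY\right].
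\end{equation*}
For $p=q$ this is the cross-covariance of \cite{abuqrais2024}. We do not assume that $X$ or $Y$ has a density.

\begin{proposition}\label{prop:indep}
If both pairs are determining, then $X$ and $Y$ are independent if and only if $\Sigma_{p,q}(X,Y)=0$ for all $(p,q)\in\mathcal U\times\mathcal U'$.
\end{proposition}
\begin{proof}
Independence clearly gives zero covariance.
For the converse, let $\psi$ be a component of $\log_q$.
The signed measure $A\mapsto\Cov(1_A(X),\psi(Y))$ has mass zero, and by (\ref{eq:grad}) its Fr\'echet function is constant on $\mathcal U$.
It is therefore zero.
So $\Cov(1_A(X),\log_qY)=0$ for every Borel set $A$ and every $q\in\mathcal U'$.
The same argument now shows that $A'\mapsto\Cov(1_A(X),1_{A'}(Y))$ is zero.
\end{proof}

The scalar $\operatorname{tr}\Sigma_{p,p}$ cannot have this property on any surface.
It is the integral of the symmetric function $\inprod{\log_px}{\log_py}$ against $P_{(X,Y)}-P_X\otimes P_Y$, so it vanishes whenever that difference is antisymmetric.

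\subsection{Main results}

\begin{theorem}\label{thm:local}
Let $M$ be a compact connected real-analytic Riemannian surface.
\begin{enumerate}
\item[(i)] If $M$ is not flat, there is a closed set of area zero outside which every point is the centre of a determining ball.
For random variables supported in such balls, vanishing of $\Sigma_{p,q}$ at all base points in those balls is equivalent to independence.
\item[(ii)] If $M$ is flat, every ball of radius less than $\inj(M)/2$ supports dependent random variables with $\Sigma_{p,q}=0$ for all $p,q$ in the ball.
\end{enumerate}
\end{theorem}

If $M$ is diffeomorphic to the sphere or the projective plane, the proof shows more: a point can be exceptional only if all the geodesics leaving it meet again at one point at the same time.

\begin{theorem}\label{thm:global}
Let $M$ be a compact connected real-analytic Riemannian surface whose curvature is everywhere negative, or is a positive constant.
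Then every admissible pair is determining.
\end{theorem}

On these surfaces, Theorem \ref{thm:global} covers all variables that are compactly supported in a geodesic ball of radius below the injectivity radius at its centre.
This is the support assumption in the consistency theorem of \cite{abuqrais2024}.

For a determining pair, the Fr\'echet function on $\mathcal U$ also determines a probability law on $K$, as one sees by taking the difference of two laws.
The covariance field of \cite{balov2008} then does so too, because the Fr\'echet function is its trace.

\subsection{Detecting dependence from a paired sample}

Let $\widehat\Sigma_{p,q}$ be the sample cross-covariance of $(\log_pX_k,\log_qY_k)$, for independent copies $(X_k,Y_k)$, $k=1,\dots,N$, of $(X,Y)$.
The device of evaluating an analytic covariance at a random location is borrowed from kernel testing (\cite{jitkrittum2017}).

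\begin{corollary}\label{cor:random}
Suppose that both pairs are determining.
Draw $(p,q)$, independently of the data, from a distribution with a density on $\mathcal U\times\mathcal U'$.
Declare dependence when $\|\widehat\Sigma_{p,q}\|>N^{-1/3}$.
For every law of $(X,Y)$ on $K\times K'$, almost surely this decision is correct for all large $N$.
\end{corollary}
\begin{proof}
The logarithms are bounded, so Hoeffding's inequality and the Borel--Cantelli lemma give $\widehat\Sigma_{p,q}-\Sigma_{p,q}=o(N^{-1/3})$ almost surely.
Under independence, $\Sigma_{p,q}=0$.
Otherwise $\Sigma$ is a non-zero analytic field on a connected set, by Proposition \ref{prop:indep}, and its zero set is null.
\end{proof}

\section{Determination through caustics}\label{sec:caustics}

We work on $\Mt$, since small balls of $M$ lift isometrically.
For $x_0\in\Mt$ and $0<\varepsilon<\inj(M)/2$, let $\mathcal N(x_0,\varepsilon)$ be the space of signed measures $\mu$ of mass zero on the closed ball of radius $\varepsilon$ about $x_0$ such that $\mathcal F_\mu$ is constant near $x_0$.
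We call $x_0$ \emph{good} if $\mathcal N(x_0,\varepsilon)=\{0\}$ for some $\varepsilon$.
The good points are the lifts of the centres of determining balls.
They form an open set, because a ball contained in a determining ball is determining.

\subsection{Kernels with a branch point}

The first lemma is a relative of the support theorems for analytic Radon transforms (\cite{bomanquinto1987}).
Its proof is a quantitative form of the moment method of \cite{strichartz1982}.

\begin{lemma}\label{lem:unique}
Let $\varphi(\eta,x)$ and $a(s,\eta,x)$ be real-analytic near the origin, where $s,\eta\in\RR$ and $x\in\RR^2$.
Assume that $a(0)\ne0$, that $\varphi(\eta,0)=0$, and that $d_x\varphi$ and $\partial_\eta d_x\varphi$ are linearly independent at the origin.
For every sufficiently small $R>0$ there is $\varepsilon>0$ with the following property.
If $\mu$ is a finite signed measure on $\{\abs x\le\varepsilon\}$ and
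\begin{equation}\label{eq:branch}
\int a(s,\eta,x)\,\bigl(s-\varphi(\eta,x)\bigr)^{3/2}\,d\mu(x)=0
\end{equation}
for all complex $s$ with $\abs s=R$ and all $\eta$ near $0$, then $\mu=0$.
Here the power means $s^{3/2}(1-\varphi/s)^{3/2}$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:unique}.
\end{proof}

\subsection{Continuation of the Fr\'echet function}

\begin{definition}
A \emph{system of branches} at $x_0$ consists of two connected analytic manifolds $Z$ and $Z'$ of equal dimension, together with analytic maps $e$ into $Z'$ and $L$ into $\RR$, defined on a neighbourhood of $\{x_0\}\times Z$ in $\Mt\times Z$.
A point $z\in Z$ is \emph{regular} if $e(x_0,\cdot)$ is a local diffeomorphism at $z$.
It then defines an analytic germ $L_z$ by $L_z(x,e(x,z_1))=L(x,z_1)$ for $(x,z_1)$ near $(x_0,z)$.
A regular point is \emph{silent} if, for some $\varepsilon>0$ and all $\mu\in\mathcal N(x_0,\varepsilon)$, the function $\int L_z(x,\cdot)\,d\mu(x)$ is constant near $e(x_0,z)$.
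\end{definition}

\begin{lemma}\label{lem:continue}
If one regular point of a system of branches is silent, then all regular points are.
\end{lemma}
\begin{proof}
Join two regular points by a path in $Z$, and extend $e$ and $L$ holomorphically to a connected complex neighbourhood of the path, for $x$ near $x_0$.
The non-regular points form a proper complex analytic subset, so the two points are also joined by a path of regular complex points.
Choose finitely many sufficiently close points $z$ on this path.
Each $L_z$ is holomorphic on the product of a neighbourhood of $x_0$ and a polydisc.
Consecutive germs agree on a smaller product of this kind, by uniqueness in the implicit function theorem.
If $\varepsilon$ is small enough for these finitely many neighbourhoods, the identity theorem carries constancy from each polydisc to the next.
\end{proof}

The basic example is $Z=\RR^2$, $e(x,z)=\exp_xz$ in an analytic orthonormal frame, and $L=\abs z^2$.
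The origin is silent by the definition of $\mathcal N(x_0,\varepsilon)$.
Hence \emph{every regular point of $\exp_{x_0}$ is silent}.

\subsection{Folds}

Formula (\ref{eq:exp}) defines a system of branches with $z=(\theta,\tau)$, $e=q$ and $L=\tau^2$.
The next proof uses the classical form of a length function at a fold (\cite{chester1957}).
It also uses the fact that the conormal of the caustic turns with the geodesic, which is familiar from tomography on surfaces (\cite{monard2015}).

\begin{proposition}\label{prop:fold}
In the setting of (\ref{eq:exp}), let $\omega_0\in S_{x_0}$ and $J(\omega_0,\tau_0)=0$, and write the zero set of $J$ near this point as $\tau=\rho(\omega)$.
Assume that $\tau_0\neq0$, that $\partial_\theta\rho(\omega_0)\ne0$, and that the regular points near $(\omega_0,\tau_0)$ are silent.
Then $x_0$ is good.
\end{proposition}
\begin{proof}
At the given point, the kernel of the differential of $(\theta,\tau)\mapsto q$ is spanned by $\partial_\theta$, and $\partial_\theta J=-\partial_\tau J\,\partial_\theta\rho\ne0$.
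Choose coordinates $q=(q_1,q_2)$ with $\partial_\tau q_1\ne0$, and use $(x,q_1,\theta)$ as coordinates in place of $(\omega,\tau)$.
Then $q_2$ has a non-degenerate critical point as a function of $\theta$.
The analytic Morse lemma with parameters gives coordinates $(x,q_1,\sigma)$ and an analytic function $h(x,q)$ such that
\begin{equation*}
h(x,q)=\sigma^2,\qquad\partial_{q_2}h\ne0.
\end{equation*}
Separating even and odd powers of $\sigma$, write $\tau=b(x,q)+\sigma b_1(x,q)$.
By (\ref{eq:firstvar}), $\partial_\sigma\tau=\inprod{w}{\partial_\sigma q}$, and this vanishes at $\sigma=0$.
So $h$ divides $b_1$, and
\begin{equation}\label{eq:fold}
\tau=b(x,q)+\sigma^3\,b_2(x,q),
\end{equation}
with $b$ and $b_2$ analytic, and $b=\tau_0\neq0$ at the given point.

For $\sigma\ne0$, differentiate (\ref{eq:fold}) in $x$ with $q$ fixed. By (\ref{eq:firstvar}),
\begin{equation*}
-\inprod{\omega}{\cdot}=d_xb+\tfrac32\,\sigma\,b_2\,d_xh+\sigma^3d_xb_2 .
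\end{equation*}
Now apply $\partial_\sigma$ at $\sigma=0$, with $x$ and $q_1$ fixed. Since $\partial_\sigma q=0$ there,
\begin{equation}\label{eq:conormal}
\tfrac32\,b_2\,d_xh=-(\partial_\sigma\theta)\inprod{\omega^\perp}{\cdot}\neq0 .
\end{equation}
Thus $b_2\ne0$, and $d_xh$ is a non-zero multiple of $\omega^\perp$ along the critical set.

The curve $\{q:h(x_0,q)=0\}$ is the diffeomorphic image of the critical curve $\tau=\rho(\theta)$, so it is parametrised by $\theta$.
Choose coordinates $(s,\eta)$ for $q$ with $s=h(x_0,q)$, and with $\eta=\theta-\theta_0$ on this curve.
Centre the coordinates for $x$ at $x_0$.
By the implicit function theorem,
\begin{equation*}
h=\bigl(s-\varphi(\eta,x)\bigr)\,h_1,\qquad h_1>0,\qquad\varphi(\eta,0)=0.
\end{equation*}
By (\ref{eq:conormal}), $d_x\varphi(\eta,0)$ is non-zero and its direction turns at unit speed in $\eta$.
Therefore $d_x\varphi$ and $\partial_\eta d_x\varphi$ are linearly independent.
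Squaring (\ref{eq:fold}) gives
\begin{equation*}
\tau^2=b^2+b_2^2h^3\pm a\,(s-\varphi)^{3/2},\qquad a=2bb_2h_1^{3/2}\ne0 .
\end{equation*}

Fix a small $R>0$.
The regular point with $\sigma>0$ over $(s,\eta)=(R,0)$ is silent.
So, for small $\varepsilon$ and $\mu\in\mathcal N(x_0,\varepsilon)$, the integral of the last expression against $\mu$ is constant near $(R,0)$.
Take $\varepsilon$ so small that $\abs\varphi<R/2$ on the support, and continue this identity once around the circle $\abs s=R$.
Only the last term changes sign.
Subtracting the two identities gives (\ref{eq:branch}), and Lemma \ref{lem:unique} gives $\mu=0$ for small $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:nonpoles}
If the curvature of $M$ is not constant, almost every point of $\Mt$ that is not a pole is good.
\end{proposition}
\begin{proof}
Take $\chi$ to be the identity.
By Proposition \ref{prop:fold}, a point $x$ is good as soon as $\rho$ is finite and $\partial_\theta\rho\neq0$ at some vector of $S_x$.
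If $x$ is neither good nor a pole, then $\rho$ equals a finite constant $\rho(x)$ on an arc of $S_x$.
By analyticity, $J(\cdot,\rho(x))=0$ on the whole of $S_x$.
Thus $q(x)=\exp_x(\rho(x)\omega)$ does not depend on $\omega$.
This proves the remark after Theorem \ref{thm:local}, since a compact $\Mt$ has no poles.

Suppose that such points have positive area.
By Fubini's theorem, the analytic function $\partial_\theta\rho$ vanishes on a set of positive measure, and hence on an open set.
So $\rho(x)$ and $q(x)$ are analytic on some open disc, and (\ref{eq:firstvar}) reads
\begin{equation*}
\operatorname{grad}\rho(x)+\omega=(dq)^Tw\qquad\text{for all }\omega\in S_x.
\end{equation*}
As $\omega$ goes round $S_x$, the vector $w$ turns with speed $\abs{\partial_\tau J}\ne0$, so it covers $S_{q(x)}$.
The unit circle centred at $\operatorname{grad}\rho(x)$ is therefore symmetric about the origin.
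Hence $\rho$ is a constant $\rho_0$ on our open set.
By analyticity $J(\cdot,\rho_0)=0$ on $S\Mt$.
The number of zeros of $J(\omega,\cdot)$ in $(0,\rho_0)$ is locally constant in $\omega$, because all zeros are simple.
So $\rho=\rho_0$ everywhere, which contradicts (F1).
\end{proof}

\section{Determination through closed geodesics}\label{sec:closed}

It remains to treat poles, where the exponential map has no caustic.
In this section $M$ is orientable, which can be arranged by passing to a double cover without changing $\Mt$.

\subsection{Interpolating between periods}\label{sec:interp}

Let $c$ be a lift of a non-contractible hyperbolic closed geodesic of length $\ell$ without conjugate points, and let $T$ be the deck transformation with $Tc(s)=c(s+\ell)$.
The stable and unstable Jacobi fields along $c$ have no zeros, because a zero would repeat after one period.
In particular, the multipliers are positive.

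Take a transversal to the flow at $\dot c(0)$, with area form $d\alpha$, and apply (F5) to the map that $T$ induces on nearby geodesics.
This map is the inverse of the Poincar\'e map.
On the transversal $\alpha-u\,dv$ is exact, and we slide the transversal along the flow to make it zero.
Flowing from the transversal for time $s$ then gives an analytic local diffeomorphism
\begin{equation*}
\Psi\colon Q=\{\abs u,\abs v<r_0\}\times\RR\to S\Mt,\qquad\Psi^*\alpha=ds+u\,dv,
\end{equation*}
in which $g_\tau$ is translation in $s$.
The sets $\{u=0\}$ and $\{v=0\}$ map into the weak stable and weak unstable manifolds of $c$.
With $I=uv$ and $\beta(I)=-\int_0^I y\Lambda'(y)\,dy$, define for real $t$
\begin{equation*}
\Phi^t(u,v,s)=\left(ue^{-t\Lambda(I)},\ ve^{t\Lambda(I)},\ s+t\ell+t\beta(I)\right).
\end{equation*}
This flow preserves $ds+u\,dv$ and commutes with $g_\tau$.
The map $T$ has the same two properties and the same action as $\Phi^1$ on $(u,v)$, and it shifts the axis by $\ell$.
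These facts determine its action on $s$.
Consequently
\begin{equation}\label{eq:deck}
\Psi(\Phi^nw)=T^n\Psi(w)\qquad\text{if $n$ is an integer and $w,\Phi^nw\in Q$.}
\end{equation}

Let $\mathcal O$ be a small connected neighbourhood of $c([0,\ell])$.
For $q\in\mathcal O$, the part of $S_q$ close to $\dot c$ is transverse to $\{v=0\}$, since the unstable Jacobi field does not vanish.
In $Q$ it is therefore a graph
\begin{equation}\label{eq:qfibre}
u=U(q,v),\qquad s=S^*(q,v).
\end{equation}
Let $K\subset\Mt$ be compact.
Assume that, for $x$ near $K$, an arc of $S_x$ is represented in $Q$ by a graph
\begin{equation}\label{eq:xfibre}
v=V(x,u),\qquad s=S(x,u),
\end{equation}
for $u$ near $0$, with $V$ and $S$ analytic.

We look for $\omega$ on (\ref{eq:xfibre}), $w$ on (\ref{eq:qfibre}) and a number $D$ such that $g_D\omega=\Phi^tw$.
Put $\delta=e^{-t\Lambda_0}$ and $\kappa=t\delta$.
Write the $u$-coordinate of $\omega$ as $\delta\hat u$ and the $v$-coordinate of $w$ as $\delta\hat v$.
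Then $I=\delta\hat I$, where $\hat I=\hat v\,U(q,\delta\hat v)$.
Writing $\Lambda(I)=\Lambda_0+I\widetilde\Lambda(I)$, the equations for $(u,v)$ become
\begin{equation}\label{eq:system}
\hat u=U(q,\delta\hat v)\,e^{-\kappa\hat I\widetilde\Lambda(\delta\hat I)},\qquad
\hat v=V(x,\delta\hat u)\,e^{-\kappa\hat I\widetilde\Lambda(\delta\hat I)}.
\end{equation}
Regard $\delta$ and $\kappa$ as independent complex variables.
On any fixed bounded set of $(\hat u,\hat v)$, the right-hand side is a contraction when $\delta$ and $\kappa$ are small.
So (\ref{eq:system}) has a unique solution in any fixed large ball.
The solution is analytic in $(x,q)$ and holomorphic in $(\delta,\kappa)$ on a fixed bidisc.
For all $t$ beyond some $t_1$, the corresponding value of $D$ is
\begin{equation}\label{eq:D}
D_t(x,q)=t\ell+E(x,q,\delta,\kappa),\qquad
E=S^*(q,\delta\hat v)-S(x,\delta\hat u)+\kappa\,\frac{\beta(\delta\hat I)}{\delta},
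\end{equation}
and $E$ is holomorphic in $(\delta,\kappa)$.
By (\ref{eq:deck}), for an integer $n$ the number $D_n(x,q)$ is the length of a geodesic from $x$ to $T^nq$.

Expansions of lengths in $e^{-n\Lambda_0}$ and $ne^{-n\Lambda_0}$ were used by \cite{desimoi2023} to recover Birkhoff invariants from a length spectrum.
Here they are used to recover a measure.

\begin{lemma}\label{lem:interp}
Let $\mu$ be a signed measure of mass zero on $K$.
Suppose that $\int D_n(x,q)^2\,d\mu(x)$ equals a constant $C$ for all $q\in\mathcal O$ and all large integers $n$. Then:
\begin{enumerate}
\item[(i)] $\int D_t(x,q)^2\,d\mu(x)=C$ for all $q\in\mathcal O$ and all real $t>t_1$;
\item[(ii)] if $\Lambda_1\neq0$, the image of $\mu$ under $x\mapsto V(x,0)$ is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $q$. Expanding (\ref{eq:D}) and substituting $\kappa=t\delta$ gives a convergent series
\begin{equation*}
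\int D_t^2\,d\mu-C=2t\ell\int E\,d\mu+\int E^2\,d\mu-C=\sum_{k\ge0}\Pi_k(t)\,\delta^k .
\end{equation*}
Each $\Pi_k$ is a polynomial of degree at most $k+1$, and the sum of the terms after the $k$th is $O(t^{k+2}\delta^{k+1})$.
The first non-zero $\Pi_k$ would dominate the series at large integers, where the series vanishes.
So every $\Pi_k$ is zero, which proves (i).

Since $\alpha$ vanishes on the fibres, $\partial_uS(x,0)=0$ and $\partial_vS^*=-U$.
Also $\beta(I)=-\Lambda_1I^2/2+O(I^3)$. Hence
\begin{equation*}
E=S^*(q,0)-S(x,0)-\delta\left(\hat I_0+\tfrac12\kappa\Lambda_1\hat I_0^2\right)+O(\delta^2),
\end{equation*}
where $\hat I_0$ solves $\hat I_0=y\,e^{-\kappa\Lambda_1\hat I_0}$ with $y=U(q,0)V(x,0)$.
Lagrange inversion gives
\begin{equation*}
\hat I_0+\tfrac12\kappa\Lambda_1\hat I_0^2=\sum_{k\ge1}\frac{k^{k-2}}{k!}\,(-\kappa\Lambda_1)^{k-1}y^k .
\end{equation*}
At $\delta=0$ the function $E$ does not depend on $\kappa$.
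So, for $k\geq1$, the term $\int E^2d\mu$ does not contribute to the coefficient of $t^k$ in $\Pi_k$.
That coefficient is therefore
\begin{equation*}
-2\ell\,\frac{k^{k-2}}{k!}\,(-\Lambda_1)^{k-1}\,U(q,0)^k\int V(x,0)^k\,d\mu(x),
\end{equation*}
and it is zero.
For $q$ off $c$ we have $U(q,0)\ne0$.
Thus all moments of the compactly supported image measure vanish, which proves (ii).
\end{proof}

\subsection{Poles}

\begin{lemma}\label{lem:torus}
If $M$ is a torus that is not flat, the poles have area zero.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:torus}.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $M$ have genus at least two, and suppose that $\Mt$ has a pole.
There is a non-contractible hyperbolic closed geodesic without conjugate points such that every pole lies on a geodesic in the weak stable manifold of one of its lifts.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:stable}.
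\end{proof}

\begin{proposition}\label{prop:poles}
If $M$ has genus at least two and its curvature is not constant, then almost every pole is good.
\end{proposition}
\begin{proof}
Let $c$ be a lift of the closed geodesic of Lemma \ref{lem:stable}, and use the notation of Section \ref{sec:interp}.

\emph{Step 1: the flow $\Phi^t$ does not come from isometries.}
The value of $\alpha$ on the generator of $\Phi^t$ is
\begin{equation*}
f=\ell+\beta(I)+I\Lambda(I).
\end{equation*}
This function is constant along geodesics. It is not constant on any open set, since $df/dI=\Lambda(I)$.
Transport $\partial_\theta$ to $Q$ by $\Psi$ and put
\begin{equation*}
G=\partial_\theta\left(f+\partial_\theta^2f\right).
\end{equation*}
We claim that $G$ is not identically zero.

If it were, then on a small open set $f(\omega)=f_0(x)+\inprod{\xi(x)}{\omega}$ for a function $f_0$ and a vector field $\xi$.
Constancy along geodesics gives $df_0(\omega)+\inprod{\nabla_\omega\xi}{\omega}=0$ on an arc of directions, hence in all directions.
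Comparing $\omega$ with $-\omega$ shows that $f_0$ is constant and that $\xi$ is a Killing field, necessarily non-zero.
By (F7), $\xi$ extends to $\Mt$.

Consider a point at which the gradient of the curvature is non-zero.
Every Killing field is orthogonal to that gradient there.
A Killing field that vanishes at the point generates rotations fixing the gradient, so it is zero.
Hence $\xi$ spans the space of Killing fields, and deck transformations multiply it by constants.
The line field of $\xi$ descends to $M$.
Its singularities are centres of rotation and have index $1$.
By the Poincar\'e--Hopf theorem, the Euler characteristic of $M$ is non-negative, which is a contradiction.

\emph{Step 2: the choice of the pole.}
The zero set of the analytic function $G$ is null.
By Fubini's theorem, the points $x$ for which $S_x\cap\Psi(\{G=0\})$ has positive length form a null set.
By Sard's theorem, so do the critical values of $\pi\Psi$ restricted to $\{u=0\}$.
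Let $x_0$ be a pole outside these two sets and their deck translates.

By Lemma \ref{lem:stable}, after a deck transformation some vector of $S_{x_0}$ lies in the weak stable manifold of $c$.
After a further power of $T^{-1}$, this vector is $\Psi(\omega_0)$ with $\omega_0=(0,v_0,s_0)\in Q$.
Let $\theta_0$ be its angle.
The fibre is transverse to $\{u=0\}$ at $\omega_0$, so (\ref{eq:xfibre}) holds on a small closed ball $K$ about $x_0$.
Moreover, $G$ vanishes on no arc of this fibre.

\emph{Step 3: integer periods.}
Put $F_n(q)=\int D_n(x,q)^2\,d\mu(x)$, and fix a large integer $n_0$.
The function $D_{n_0}^2$ is a branch of the squared length at a regular point of $\exp_{x_0}$, and all such points are silent.
So there is $\varepsilon>0$ such that, for each $\mu\in\mathcal N(x_0,\varepsilon)$, the analytic function $F_{n_0}$ is a constant $C$ on $\mathcal O$.

Let $n\geq n_0$ and let $q$ be near $c(0)$.
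If $(\omega,w)$ is the solution for $(n+1,q)$, then $(\omega,\Phi^1w)$ is a solution for $(n,Tq)$, with $(\hat u,\hat v)$ still bounded.
Uniqueness in (\ref{eq:system}) gives $F_{n+1}(q)=F_n(Tq)$.
By induction and analyticity, $F_n=C$ on $\mathcal O$ for all $n\ge n_0$, with the same $\varepsilon$.
Lemma \ref{lem:interp}(i) now gives $\int D_t^2\,d\mu=C$ for all large real $t$.

\emph{Step 4: continuation to small $t$.}
Let $\omega(x,\theta)\in Q$ parametrise the fibres near $\omega_0$, and consider the system of branches
\begin{equation*}
e(x;\theta,\tau,t)=\left(\pi\Psi\bigl(g_\tau\Phi^{-t}\omega(x,\theta)\bigr),\ t\right)\in\Mt\times\RR,\qquad L=\tau^2 .
\end{equation*}
For $t\ge0$ the point $\Phi^{-t}\omega_0$ stays in $Q$.
We may therefore take for $Z$ a connected neighbourhood of $\{\theta_0\}\times\RR\times[0,\infty)$.

For large $t$ and $q=\pi\Psi(0,\delta v_0,0)\in\mathcal O$, the solution of (\ref{eq:system}) at $x_0$ is $(\hat u,\hat v)=(0,v_0)$.
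It gives a point $z\in Z$ with $\theta=\theta_0$.
The solutions for nearby $(q,t)$ form an analytic right inverse of $e(x_0;\cdot)$.
So $z$ is regular and $L_z=D_t^2$.
By Step 3, $z$ is silent, and by Lemma \ref{lem:continue} so is every regular point of $Z$.

\emph{Step 5: a fold for small $t$.}
For fixed small $t$, this system is (\ref{eq:exp}) with $\chi=\Psi\Phi^{-t}\Psi^{-1}$.
In normal coordinates at $x_0$, write the footpoint of $\chi(\omega)$ as $tW(\theta)+O(t^2)$, for $\omega\in S_{x_0}$.
The definition of $f$ gives $\inprod W\omega=-f$, and the vanishing of $\alpha$ on $\chi(S_{x_0})$ gives $\inprod{\partial_\theta W}{\omega}=0$. Hence
\begin{equation*}
W=-f\omega-(\partial_\theta f)\,\omega^\perp,\qquad\partial_\theta W=-(f+\partial_\theta^2f)\,\omega^\perp .
\end{equation*}
At $\tau=0$ we thus have $J=-t(f+\partial_\theta^2f)+O(t^2)$ and $\partial_\tau J=1+O(t)$.
So $J$ has a zero $\rho$ near $\tau=0$, analytic in $(\theta,t)$, with
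\begin{equation*}
\rho=t\,(f+\partial_\theta^2f)+O(t^2),\qquad\partial_\theta\rho=t\,G+O(t^2).
\end{equation*}
Choose $\theta$ near $\theta_0$ with $G\neq0$, and then a small $t>0$, so that $\partial_\theta\rho\ne0$.
After a slight change of $\theta$, we also have $\rho\ne0$.
The nearby regular points are silent by Step 4, and Proposition \ref{prop:fold} shows that $x_0$ is good.
\end{proof}

\subsection{Proofs of the main theorems}

In constant curvature the caustics above collapse to points, and we use a direct computation.

\begin{lemma}\label{lem:constant}
On the round sphere and on the hyperbolic plane, every admissible pair is determining.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:constant}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
(i) The good points form an open set, so it is enough to show that almost every point is good.
For non-zero constant curvature this follows from Lemma \ref{lem:constant}.
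Otherwise, Proposition \ref{prop:nonpoles} handles the points that are not poles.
Pass to an orientable cover.
In genus zero there are no poles, in genus one they form a null set by Lemma \ref{lem:torus}, and in higher genus almost all of them are good by Proposition \ref{prop:poles}.

(ii) The ball is Euclidean, so $\Sigma_{p,q}$ is the ordinary cross-covariance matrix.
In coordinates centred at its centre, let $X$ be uniform on a small disc and let $Y=(\abs X^2,0)$.
These variables are dependent and uncorrelated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Let $\mu$ have mass zero on $K$, with $\mathcal F_\mu$ constant on $\mathcal U$.
Choose $o\in\mathcal U$, and lift $K$ to $\Mt$ along the minimising geodesics from $o$.
This lift is injective and preserves the distances from all points near $o$.
We may therefore work on $\Mt$, and Lemma \ref{lem:constant} settles constant curvature.

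Suppose that the curvature is negative and not constant.
Then $\mathcal F_\mu$ is analytic, and hence constant, on all of $\Mt$.
By (F6), choose $c$ with $\Lambda_1\neq0$.
The weak stable manifold of $c$ projects diffeomorphically onto $\Mt$.
After moving $\mu$ by a power of $T^{-1}$, (\ref{eq:xfibre}) therefore holds near its support.
The level sets of $V(\cdot,0)$ there are the geodesics that end at the forward end $c^+$ of $c$.
Geodesics between two points are unique, so $D_n(x,q)=d(x,T^nq)$, and Lemma \ref{lem:interp}(ii) applies.

For a boundary point $\zeta$, let $P_\zeta(x)$ be the other end of the geodesic through $x$ and $\zeta$.
We have shown that the image of $\mu$ under $P_{c^+}$ is zero.
The same argument applies to every deck translate of $\mu$.
The orbit of $c^+$ is dense in the boundary circle, and $P_\zeta(x)$ is continuous in $(\zeta,x)$.
So the image of $\mu$ under $P_\zeta$ is zero for every $\zeta$.
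In particular, $\mu$ gives mass zero to each side of every geodesic.

By Crofton's formula, $d(p,x)$ is a constant multiple of the Liouville measure of the set of geodesics separating $p$ from $x$.
Fubini's theorem then gives $\int d(p,x)\,d\mu(x)=0$ for all $p$.
The operator with kernel $d(p,x)$ is an elliptic pseudodifferential operator of order $-3$, so $\mu$ is a smooth two-form.
It has compact support and integral zero, and hence $\mu=d\vartheta$ for a smooth compactly supported one-form $\vartheta$.
By Stokes' theorem, the integral of $\vartheta$ along a geodesic is the mass of $\mu$ on its left, which is zero.
By (F8), $\vartheta$ is exact, and so $\mu=0$.
\end{proof}

\section{Conclusions and future directions}\label{sec:conclusions}

Among compact real-analytic surfaces, only the flat ones have no ball in which zero Riemannian cross-covariance implies independence.
On all the others, the implication holds in small balls about almost every point.
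In negative curvature and on round surfaces it holds for all compact supports away from the cut loci.
In these settings the variation of the covariance with the base points detects every dependence, and one random pair of base points is enough for a consistent test.

The results have limits.
We do not know whether the null set or the small radius in Theorem \ref{thm:local} is necessary.
A first case to examine is an umbilic of an ellipsoid, where the caustic collapses to a point.
We use two base points, and we make no claim about the diagonal field $\Sigma_{p,p}$ alone.
The theorems are also qualitative.
They rest on analytic continuation, so the covariance produced by a given dependence may be very small, and the power of the test in finite samples needs a separate study.

In higher dimensions, a Riemannian product has no determining ball, because its Fr\'echet function depends only on the laws of the factors.
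Non-zero curvature is therefore no longer sufficient, and it would be interesting to find the condition that replaces it for general analytic metrics.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:unique}}\label{app:unique}
\begin{proof}
For $\zeta\in\mathbb C^2$ put $H(\zeta,x)=(1+\zeta_1)\varphi(\zeta_2,x)$ and $y_j=\partial H/\partial\zeta_j$.
Both $y_j$ vanish at $x=0$, and by hypothesis $(\zeta,y)$ are holomorphic coordinates near the origin of $\mathbb C^4$.
Let $\Delta_r$ be the polydisc of radius $r$ in these coordinates, with supremum norm $\norm\cdot_r$.
Fix $r_1>0$, small in comparison with $R$.
Take $\varepsilon$ so small that $\abs{y_j}<r_1/2$ whenever $\abs x\le\varepsilon$ and $\abs{\zeta_1},\abs{\zeta_2}\leq r_1$.
On this set $\abs H\le C_1\varepsilon$.
The constants $C$, $C_1$ and $C_2$ in this proof do not depend on $\varepsilon$ or on the large parameter $\lambda>0$.

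\emph{A Laplace transform.}
Set $\eta=\zeta_2$ in (\ref{eq:branch}), multiply by $e^{\lambda(1+\zeta_1)s}$, and integrate once around $\abs s=R$, starting at $-R$.
For each $x$, collapse the contour onto the two sides of the segment from $-R$ to $\varphi$.
Up to a non-zero constant factor, the result is
\begin{equation}\label{eq:laplace}
\int e^{\lambda H}A_\lambda\,d\mu=0,\qquad
A_\lambda=\lambda^{5/2}\int_0^{R+\varphi}e^{-\lambda(1+\zeta_1)\sigma}\,a(\varphi-\sigma,\zeta_2,x)\,\sigma^{3/2}\,d\sigma .
\end{equation}
By analyticity this holds for all $\abs{\zeta_j}<r_1$.
As $\lambda\to\infty$, the function $A_\lambda$ converges uniformly on $\Delta_{2r_1}$ to $\Gamma(5/2)(1+\zeta_1)^{-5/2}a(\varphi,\zeta_2,x)$, which is bounded away from zero.
So $A_\lambda$, $1/A_\lambda$ and their first derivatives are bounded on $\Delta_{r_1}$, uniformly for large $\lambda$.

\emph{A recursion.}
For a bounded holomorphic function $g$ on $\Delta_r$, with $r_1/2\le r\le r_1$, put
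\begin{equation*}
\mathcal I[g](\zeta)=\int e^{\lambda H}A_\lambda\,g\,d\mu .
\end{equation*}
Write $g=g(\zeta,0)+y_1g_1+y_2g_2$ by successive division.
The maximum principle gives $\norm{g_j}_r\le C\norm g_r$.
The first term contributes nothing to $\mathcal I[g]$, by (\ref{eq:laplace}).
Differentiating under the integral sign gives
\begin{equation}\label{eq:recursion}
\lambda\,\mathcal I[g]=\sum_{j=1}^2\Bigl(\partial_{\zeta_j}\mathcal I[g_j]-\mathcal I[\mathcal L_jg_j]\Bigr),\qquad
\mathcal L_jg=A_\lambda^{-1}\,\partial_{\zeta_j}(A_\lambda g),
\end{equation}
where the derivative in $\mathcal L_j$ is taken with $x$ fixed.
In the coordinates $(\zeta,y)$, $\mathcal L_j$ is a first-order operator with uniformly bounded coefficients.

Let $N$ be a positive integer and $h=r_1/(2N)$.
For $0\le k\le N$, let $B_k$ be the least constant such that
\begin{equation*}
\sup_{\abs{\zeta_1},\abs{\zeta_2}<r-kh}\abs{\mathcal I[g](\zeta)}\le B_k\norm g_r
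\end{equation*}
for all $g$ and all $r\in[r_1/2+kh,r_1]$.
Clearly $B_0\le C\norm\mu e^{C_1\varepsilon\lambda}$.
In (\ref{eq:recursion}), apply Cauchy's estimate to $\mathcal I[g_j]$, and use $\norm{\mathcal L_jg_j}_{r-h}\le Ch^{-1}\norm g_r$.
This gives
\begin{equation*}
B_{k+1}\le\frac{C_2N}{\lambda}\,B_k .
\end{equation*}
Put $c_0=1/(eC_2)$ and $N=\lfloor c_0\lambda\rfloor$. Then $B_N\le C\norm\mu e^{-(c_0-C_1\varepsilon)\lambda}$.

\emph{Conclusion.}
Assume that $2C_1\varepsilon<c_0$.
For a polynomial $P(x)$, take $g=P/A_\lambda$ and $\zeta=0$.
We find that the entire function
\begin{equation*}
\psi(\lambda)=\int e^{\lambda(\varphi(0,x)+C_1\varepsilon)}P(x)\,d\mu(x)
\end{equation*}
tends to zero along the positive real axis.
It has exponential type, and it is bounded for $\operatorname{Re}\lambda\le0$ because $\varphi(0,x)+C_1\varepsilon\ge0$ on the support.
By the Phragm\'en--Lindel\"of theorem it is bounded in the two remaining quadrants, so it is identically zero.
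Thus $\int P\,d\mu=\psi(0)=0$ for every polynomial $P$, and $\mu=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:torus}}\label{app:torus}
\begin{proof}
Suppose that the poles have positive area.
By Poincar\'e recurrence on the unit tangent bundle of $M$, almost every geodesic through a pole passes through poles at times tending to $-\infty$.
Such a geodesic is minimal.
Minimality is a closed condition, so there is a set $A$ of positive area such that every geodesic through a point of $A$ is minimal.

Let $T$ be a non-trivial deck transformation, let $d_T(z)=d(z,Tz)$, and let $x\in A$.
A geodesic $\gamma$ through $x$ and $Tx$ is minimal and meets $T\gamma$.
By (F2) they do not cross, so $\gamma=T\gamma$ and $d(x,T^nx)=n\,d_T(x)$ for $n\geq1$.
For any $z$ and $m\geq 1$, the triangle inequality gives $mn\,d_T(x)\le2d(x,z)+m\,d(z,T^nz)$.
Letting $m\to\infty$,
\begin{equation*}
d(z,T^nz)\ge n\,d_T(x).
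\end{equation*}
So $A$ is contained in the set $A_T$ where $d_T$ attains its minimum.
The same inequality shows that, for $z\in A_T$, the translates of a minimising segment from $z$ to $Tz$ join to form a minimal geodesic.
In particular, $Tz$ is not a cut point of $z$, and $d_T$ is analytic near $A_T$.

Since $A_T$ has positive area, it has an interior point.
By the identity theorem its interior is closed, so $A_T=\Mt$.
Two distinct $T$-invariant minimal geodesics are disjoint, since otherwise they would meet infinitely often.
These geodesics therefore foliate $\Mt$.
This holds for every $T$, so $M$ is flat by (F2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}
\begin{proof}
Let $y$ be a pole.
By (F3), the map from $S_y$ to the boundary circle that sends a ray to its end is continuous and onto, and it weakly preserves the cyclic order.
A complete geodesic $\gamma$ that does not pass through $y$ is nowhere tangent to a ray from $y$.
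The polar angle about $y$ is therefore strictly monotone along $\gamma$.
Let $\operatorname{sgn}_y(\gamma)=\pm1$ be the sign of its derivative, and let $\xi(t)$ be the end of the ray from $y$ through $\gamma(t)$.

Suppose that $\gamma$ does not accumulate at a boundary point $\zeta$, and that $y$ is close enough to $\zeta$.
By (F3), the rays from $y$ to $\zeta$ stay close to $\zeta$ and miss $\gamma$. Hence $\xi(t)\neq\zeta$ for all $t$.
The deck translates of any pole accumulate at every boundary point, so such poles $y$ exist.
There are two consequences.
\begin{enumerate}
\item[(a)] No geodesic of $\Mt$ is closed, since along a closed one $\xi(t)$ would cover the whole circle.
\item[(b)] If $\gamma$ has distinct ends $\gamma^-$ and $\gamma^+$, then $\xi(t)$ moves monotonically from $\gamma^-$ to $\gamma^+$ along the arc that avoids $\zeta$.
So $\operatorname{sgn}_y(\gamma)$ is the orientation of the triple $(\gamma^-,\gamma^+,\zeta)$.
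\end{enumerate}

By (F4) and the variational principle, the minimal geodesics carry an ergodic measure of positive entropy.
Take the hyperbolic closed geodesic that (F4) associates with this measure.
By (a) it is not contractible, so a lift $c$ has two distinct ends $c^\pm$.
The weak unstable manifold $\mathcal W$ of $c$ contains a geodesic $\gamma$ that is forward asymptotic to a minimal geodesic which is generic for the measure.
A generic orbit of a measure of positive entropy is not asymptotic to a closed orbit.
Hence $\gamma^+\notin\{c^-,c^+\}$ by (F3), while $\gamma^-=c^-$.

Choose $\zeta$ in the open arc between $c^+$ and $\gamma^+$ that does not contain $c^-$.
Given a pole $x$, choose a deck translate $y$ of $x$ close to $\zeta$.
By (b), $\operatorname{sgn}_y(c)=-\operatorname{sgn}_y(\gamma)$.
If no geodesic of $\mathcal W$ passed through $y$, the derivative of the polar angle would be a continuous function without zeros on the connected set $\mathcal W$, and the two signs would agree.
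So some geodesic of $\mathcal W$ passes through $y$.

Reversing time and translating back, we obtain a ray from $x$ in the weak stable manifold of a lift of the reversed closed geodesic.
This ray minimises, so the lift is a limit of minimising segments and has no conjugate points.
\end{proof}

\subsection{Proof of Lemma \ref{lem:constant}}\label{app:constant}
\begin{proof}
Consider the unit sphere, and let $\mu$ have mass zero, with $\mathcal F_\mu$ constant on $\mathcal U$.
Fix $p\in\mathcal U$, and let $\nu$ be the image of $\mu$ under $r=d(p,\cdot)$.
It has compact support in $[0,\pi)$.
Applying powers of the Laplacian to $\mathcal F_\mu$ at $p$ shows that $\nu$ annihilates $\Delta^k(r^2)$ for all $k\ge1$, where $\Delta=\partial_r^2+\cot r\,\partial_r$.
It also annihilates constants.

For $k\ge0$ define
\begin{equation}\label{eq:gk}
\phi_k(r)=\int_0^1\frac{(-t^2)^k}{1+t^2\tan^2r}\,dt+\pi\,1_{\{r>\pi/2\}}\cot^{2k+1}r .
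\end{equation}
Then $\phi_0=r\cot r$ and $\phi_{k+1}=\bigl(\phi_k-(-1)^k/(2k+1)\bigr)\cot^2r$.
So $\phi_k$ is $r\cot^{2k+1}r$ plus a polynomial in $\cot^2r$, and it is even and analytic at $r=0$.

Direct differentiation shows that $\Delta\cot^mr$ equals $m^2\cot^{m+2}r$ plus lower powers of $\cot r$ of the same parity.
It follows that $\Delta\phi_k-(2k+1)^2\phi_{k+1}$ is a linear combination of $\phi_0,\dots,\phi_k$ plus a polynomial in $\cot^2r$.
That polynomial is bounded at $r=0$, so it is constant.
Since $\Delta(r^2)=2+2\phi_0$, induction shows that $\nu$ annihilates every $\phi_k$.

By (\ref{eq:gk}), the numbers $\int\phi_k\,d\nu$ are the moments of a compactly supported signed measure on $\RR$.
One part of this measure lies on $[-1,0]$, in the variable $-t^2$, and the other lies on $(0,\infty)$, in the variable $\cot^2r$.
Both parts must vanish.
The second gives $\nu=0$ on $(\pi/2,\pi)$.
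The first then gives
\begin{equation*}
\int_{[0,\pi/2)}\frac{d\nu(r)}{1+t^2\tan^2r}=0\qquad\text{for }0<t<1.
\end{equation*}
Uniqueness for the Stieltjes transform gives $\nu=0$ on $[0,\pi/2)$.
The total mass is zero, so there is no atom at $\pi/2$, and $\nu=0$.

In particular, $\int\inprod px^k\,d\mu(x)=0$ for all $k$ and all $p\in\mathcal U$, with the inner product of $\RR^3$.
By homogeneity this polynomial identity holds for all $p\in\RR^3$.
So $\mu$ annihilates all polynomials, and $\mu=0$.

On the hyperbolic plane the same argument applies, with $\coth r$ in place of $\cot r$, with
\begin{equation*}
\phi_k(r)=\int_0^1\frac{t^{2k}}{1-t^2\tanh^2r}\,dt,
\end{equation*}
and with the Lorentz product of the hyperboloid model.
\end{proof}

\end{document}
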